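# Anomalous fluctuations of the empirical Mallows distance, with application to goodness-of-fit tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu$ be a distribution on the unit cube in $\mathbb{R}^d$ whose density is bounded away from zero and infinity, and let $M_n$ be $n$ times the squared Mallows distance between $\mu$ and the empirical measure of a sample of size $n$. For $d=2,3$ and an almost everywhere continuous density, we show that $M_n-\mathbb{E}M_n$ is asymptotically the sum of a linear statistic and a quadratic statistic with a weighted chi-squared limit. The linear statistic is negligible if the density is Hölder continuous with exponent greater than $(d-2)/2$. Without this condition it can dominate. For every $d\ge3$ we construct a density, infinitely differentiable except at one corner of the cube, for which $M_n$ is asymptotically normal with variance $n^{1-2/d+o(1)}$. No larger exponent is possible. For this density the Mallows goodness-of-fit test is asymptotically biased, and the minimum distance estimator in a linear one-parameter family fails to be root-$n$ consistent.

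Running Title: Anomalous fluctuations in Mallows distance

Keywords: Empirical measure, goodness-of-fit, Mallows distance, minimum distance estimation, optimal matching, Wasserstein distance.

Mathematics Subject Classification: Primary 62E20; Secondary 60F05; 49Q22; 62G10.

## 1 Introduction

A test based on the distance between a sample and a hypothesised population is understood through the null fluctuations of that distance. For the Mallows, or $L_2$-Wasserstein, distance these are well understood on the line. In higher dimensions the first results are very recent.

**Definition 1.** *For probability measures $\nu,\mu$ on $K=[0,1]^d$, the Mallows distance is*
$$W_2(\nu,\mu)=\inf\{\mathbb{E}|X-Y|^2\}^{1/2},$$
*the infimum being over all couplings of $X\sim\nu$ and $Y\sim\mu$. Using the essential supremum of $|X-Y|$ instead defines $W_\infty(\nu,\mu)$.*

Let $X_1,\dots,X_n$ be independent with distribution $\mu$ and density $f$. Write $\hat\mu_n$ for their empirical measure and $M_n=nW_2^2(\hat\mu_n,\mu)$. For $d=1$, Samworth and Johnson (2005) classify the behaviour of $M_n$ by the tails of a hazard function; see also del Barrio, Giné and Utzet (2005). For light tails the limit is a quadratic functional of a Brownian bridge. Finding a multivariate counterpart is Problem 3 in the survey of del Barrio et al. (2025).

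The linearisation of Caracciolo et al. (2014) and Ambrosio, Stra and Trevisan (2019) suggests an answer. Let $0<\lambda_1\le\lambda_2\le\cdots$ be the non-zero Neumann eigenvalues of $-f^{-1}\operatorname{div}(f\nabla\,\cdot\,)$, and let $Z_0,Z_1,\dots$ be independent standard normal variables. The prediction is that
$$M_n-\mathbb{E}M_n\xrightarrow{d}Y:=\sum_{k\ge1}\frac{Z_k^2-1}{\lambda_k}\tag{1.1}$$
whenever $\sum\lambda_k^{-2}<\infty$. When $d\le3$, this sum is finite for every density bounded away from zero and infinity.

Ledoux (2019) obtained such a limit for a smoothed empirical measure. Feng and Mordant (2026) proved (1.1) for the uniform distribution on the torus with $d=2,3$, and found a normal limit for $d=4$. Feng (2026) found a normal limit for the same distribution with $d\ge5$. In these last two works, translation invariance removes the first-order term of the Hoeffding decomposition.

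We show that this term, which the linearisation does not see, decides whether (1.1) holds, and that the prediction is false in general. Assuming throughout that $f$ is bounded away from zero and infinity on $K$, our results are as follows.

1. In Section 2.1, for $d=2,3$ and $f$ continuous almost everywhere, we decompose $M_n-\mathbb{E}M_n$ into a linear statistic, a quadratic statistic and a vanishing remainder. This gives the form of every subsequential limit, and a necessary and sufficient condition for (1.1).

2. In Section 2.2, we prove (1.1) for $d=2,3$ when $f$ is Hölder continuous with exponent greater than $(d-2)/2$.

3. In Section 2.3, for each $d\ge3$, we construct one density, smooth except at a corner, for which the linear statistic dominates for all large $n$. Its fine structure turns sampling noise into a systematic drift. In three dimensions the variance of $M_n$ is then $n^{1/3+o(1)}$, whereas (1.1) predicts fluctuations of order one.

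Table 1 compares these results with those on the torus.

| Distribution | $d$ | $\operatorname{Var}M_n$ | Limit | Source |
|---|---|---|---|---|
| Uniform on the torus | $2,3$ | $\to2\sum\lambda_k^{-2}$ | (1.1) | Feng and Mordant (2026) |
| Uniform on the torus | $4$ | $\asymp\log n$ | normal | Feng and Mordant (2026) |
| Uniform on the torus | $\ge5$ | $\asymp n^{1-4/d}$ | normal | Feng (2026) |
| Positive Hölder density, exponent $>(d-2)/2$ | $2,3$ | $\to2\sum\lambda_k^{-2}$ | (1.1) | Theorem 5 |
| Density of Section 2.3 | $\ge3$ | $n^{1-2/d+o(1)}$ | normal | Theorem 6 |

Table 1: Null fluctuations of $M_n$.

Several of our tools come from earlier work. The use of transport potentials in the Efron–Stein inequality is due to del Barrio and Loubes (2019). The network of optimal cells appears in Kitagawa, Mérigot and Thibert (2019), and a Poincaré inequality for it in Mérigot, Delalande and Chazal (2020). Feng (2026) uses a random walk on these cells to study the replacement of sample points. Our truncation arguments follow De Giorgi and Stampacchia (1965), and the idea of regularity above a microscopic scale is that of Goldman, Huesmann and Otto (2021). The rectification of noise by an asymmetric medium is familiar in physics as the ratchet effect (Reimann, 2002). We know of no earlier instance of it in optimal matching.

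Section 3 gives the consequences for testing and estimation, and Section 4 describes what remains open.

## 2 Asymptotic results for the empirical measure

Let $d\ge2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, and $\|\cdot\|_q$ and $|A|$ for Lebesgue norms and measure. Positive constants $C,c$ do not depend on $n$, which is always taken to be large. Our standing assumption is:

**(A1):** $c_0^{-1}\le f\le c_0$ on $K$, for some $c_0<\infty$.

We recall some standard consequences of Kantorovich duality (Villani, 2003). Let $\nu$ give positive masses $\nu_i$ to finitely many distinct sites $x_i\in K$. There are weights $w_i$ such that, if
$$\psi(y)=\min_i\{|y-x_i|^2-w_i\},\tag{2.1}$$
then the cell $C_i\subset K$ on which $i$ attains the minimum has $\mu(C_i)=\nu_i$. The map $T$ sending $C_i$ to $x_i$ is optimal and monotone.

With the normalisation $\int\psi\,d\mu=0$, we call $\psi$ the *potential* of $\nu$. It is unique and uniformly Lipschitz, and hence depends continuously on $(\nu,\mu)$. For almost every $y$ and all $y'$,
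$$\begin{gathered}\nabla\psi(y)=2(y-Ty),\qquad \psi(Ty)\le\psi(y)-|Ty-y|^2,\\ \psi(y')\le\psi(y)+\nabla\psi(y)\cdot(y'-y)+|y'-y|^2.\end{gathered}\tag{2.2}$$
The function $w(x)=\min_{y\in K}\{|x-y|^2-\psi(y)\}$ satisfies
$$w(x)+\psi(y)\le|x-y|^2,\quad\text{with equality if }x=Ty.\tag{2.3}$$

**Definition 2.** *Let $\psi_n$ be the potential of $\hat\mu_n$. The mean potential, the associated linear statistic and its variance are*
$$h_n=-\mathbb{E}\psi_n,\qquad S_n=\sum_{i=1}^nh_n(X_i),\qquad\sigma_n^2=n\|h_n\|^2.$$

### 2.1 Bounded density: linear term required

For the sharper half of our first theorem we also assume:

**(A2):** $f$ is continuous at almost every point of $K$.

Let $e_k$ be eigenfunctions corresponding to the $\lambda_k$, orthonormal in $L_2(\mu)$. Suppose that $d\le3$, and let $u\in L_2(\mu)$ have mean zero. The mean-zero Neumann solution of $-\operatorname{div}(f\nabla\zeta)=fu$ has a Hölder norm bounded by $C\|u\|$. This is the De Giorgi–Nash theorem, applied after reflection in the faces of $K$ (Gilbarg and Trudinger, 2001, Theorem 8.24). Consequently the $e_k$ are continuous, $\sum\lambda_k^{-2}<\infty$, and
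$$x\mapsto G(x,\cdot)=\sum_k\lambda_k^{-1}e_k(x)e_k$$
is continuous from $K$ to $L_2(\mu)$. Put $U_n=n^{-1}\sum_{i\ne j}G(X_i,X_j)$.

**Theorem 1.** *Assume* (**A1**).

*(i) For every $d\ge2$, we have $\|h_n\|_\infty\to0$, $\sigma_n^2\le Cn^{1-2/d}\log^2n$ and*
$$\operatorname{Var}(M_n-S_n)+n\mathbb{E}\|\psi_n+h_n\|^2\le C(1+n^{1-3/d}).$$

*(ii) If $d\in\{2,3\}$ and* (**A2**) *holds, then $M_n-\mathbb{E}M_n-S_n-U_n\to0$ in mean square.*

The proof rests on two deterministic lemmas, which are proved in the Appendix.

**Lemma 2.** *Assume* (**A1**). *There are $\gamma>0$ and $C$, depending only on $d$ and $c_0$, such that for every finitely supported $\nu$,*
$$\sup_y|Ty-y|\le C\,W_\infty(\nu,\mu)^{1/2+\gamma}.$$
*If $f$ is continuous on $K$, then any $\gamma<1/2$ may be used, with $C$ depending on $f$ and $\gamma$.*

The general bound $CW_2^{2/(d+2)}$ of Bouchitté, Jimenez and Rajesh (2007) would not suffice, since for $d=3$ we need an exponent greater than $1/2$.

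Put $r_n=n^{-1/d}\log n$. Under (**A1**), Theorem 1.1 of García Trillos and Slepčev (2015) implies that
$$\mathbb{P}\{W_\infty(\hat\mu_n,\mu)>r_n\}=O(n^{-m})\quad\text{for every }m.\tag{2.4}$$
Fix $0<\kappa<\min(\gamma,1/2)/d$ and put $\delta_n=n^{-1/(2d)-\kappa}$. By Lemma 2, all displacements are at most $\delta_n$ whenever $W_\infty(\nu,\mu)\le2r_n$.

**Lemma 3.** *Assume* (**A1**). *Let $x,x',x_2,\dots,x_n$ be distinct points of $K$. Suppose that the empirical measures $\nu$ of $x,x_2,\dots,x_n$ and $\nu'$ of $x',x_2,\dots,x_n$ are both within $r_n$ of $\mu$ in $W_\infty$, and let $\psi,\psi'$ be their potentials. Uniformly over such configurations:*

*(i) $n\|\psi'-\psi\|\le C(1+\delta_nn^{1/2-1/d})$;*

*(ii) if $d\le3$ and* (**A2**) *holds, then $\|n(\psi'-\psi)-2\{G(x,\cdot)-G(x',\cdot)\}\|\to0$.*

*Proof of Theorem 1.* All quantities below are polynomially bounded, so by (2.4) we may disregard samples with $W_\infty>r_n$. By (2.2),
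$$\|\nabla h_n\|_\infty\le C\delta_n,\qquad\|\nabla h_n\|\le Cr_n.\tag{2.5}$$
Together with the Poincaré inequality, this gives the first two assertions of (i). In the rest of the proof, a prime indicates that $X_1$ has been replaced by an independent copy $X_1'$.

1. *Fluctuations of the potential.*

For a symmetric function $V$ of the sample with values in a Hilbert space, the Efron–Stein inequality gives $\mathbb{E}\|V-\mathbb{E}V\|^2\le\frac n2\mathbb{E}\|V-V'\|^2$. Lemma 3(i) therefore yields the bound on $n\mathbb{E}\|\psi_n+h_n\|^2$. In case (ii), Lemma 3(ii) yields
$$n\,\mathbb{E}\Big\|\psi_n+h_n+\frac2n\sum_jG(X_j,\cdot)\Big\|^2\to0.\tag{2.6}$$

2. *Fluctuations of the distance.*

Fix $J\ge0$. Let $G_J$ consist of the first $J$ terms of $G$, and let $U_{n,J}$ be the corresponding version of $U_n$. Set
$$q=\frac2n\sum_jG_J(X_j,\cdot),\qquad p=w-h_n-q,\qquad R_J=M_n-S_n-U_{n,J}.$$
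By (2.3), $M_n-M_n'\le w(X_1)-w(X_1')$, so $R_J-R_J'\le p(X_1)-p(X_1')+O(1/n)$. The Efron–Stein inequality in the form $\operatorname{Var}R_J\le n\mathbb{E}(R_J-R_J')_+^2$ gives
$$\operatorname{Var}R_J\le Cn\,\mathbb{E}\big(\|p\circ T\|^2+\|p\|^2\big)+O(1/n).$$

Now $w(Ty)+\psi_n(y)=|Ty-y|^2$. Also, the minimiser defining $w(y)$ lies within $2\delta_n$ of $y$, so (2.2) shows that $|w(y)+\psi_n(y)|\le4\delta_n|Ty-y|$. Using (2.5), we obtain
$$\operatorname{Var}R_J\le Cn\,\mathbb{E}\|\psi_n+h_n+q\|^2+Cn\delta_n^2r_n^2+Cn\,\mathbb{E}\|q\circ T-q\|^2+o(1),$$
with $C$ independent of $J$. The second term is $o(n^{1-3/d})$, and the third tends to zero by uniform continuity of $e_1,\dots,e_J$. Taking $J=0$ completes the proof of (i).

In case (ii), (2.6) gives $\limsup_n\operatorname{Var}R_J\le C\sum_{k>J}\lambda_k^{-2}$. Since also $\mathbb{E}(U_n-U_{n,J})^2\le2\sum_{k>J}\lambda_k^{-2}$, we may let $J\to\infty$. □

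**Corollary 4.** *Let $d\in\{2,3\}$ and assume* (**A1**) *and* (**A2**). *Then $\operatorname{Var}M_n\sim\sigma_n^2+2\sum\lambda_k^{-2}$. Moreover, along any subsequence:*

*(i) if $\sigma_n\to\infty$, then $(M_n-\mathbb{E}M_n)/\sigma_n\xrightarrow{d}Z_0$;*

*(ii) if $\sigma_n\to\sigma<\infty$ and $n^{1/2}h_n\to h$ weakly in $L_2(\mu)$, then*
$$M_n-\mathbb{E}M_n\xrightarrow{d}Y+\sum_{k\ge1}\langle h,e_k\rangle Z_k+(\sigma^2-\|h\|^2)^{1/2}Z_0.$$

*In particular, $M_n-a_n\xrightarrow{d}Y$ for some constants $a_n$ if and only if $\sigma_n\to0$.*

*Proof.* The statistics $S_n$ and $U_n$ are uncorrelated, which gives the variance. Since $\|h_n\|_\infty\to0$, Lindeberg's theorem applies jointly to $S_n$ (divided by $\sigma_n$ in case (i)) and finitely many of the sums $n^{-1/2}\sum_ie_k(X_i)$. Approximating $U_n$ by $U_{n,J}$ proves (i) and (ii).

Every subsequence has a further subsequence of one of these two types. In case (i), no centring of $M_n$ is tight. In case (ii), the limit has variance $\operatorname{Var}Y+\sigma^2$, so it is a translate of $Y$ only if $\sigma=0$. □

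### 2.2 Hölder continuous density: linear term negligible

Here we strengthen (**A2**) to:

**(A3):** $f$ is Hölder continuous on $K$ with exponent $\alpha$, where $(d-2)/2<\alpha\le1$.

**Theorem 5.** *Let $d\in\{2,3\}$ and assume* (**A1**) *and* (**A3**). *Then $\sigma_n\to0$. Hence (1.1) holds and $\operatorname{Var}M_n\to2\sum\lambda_k^{-2}$.*

*Proof.* Choose $\eta>0$ so small that $\delta=n^{-1/d+\eta}$ satisfies $n^{1/2}\delta^{1+\alpha}\to0$. By Lemma 2, all displacements are at most $\delta$ when $W_\infty(\hat\mu_n,\mu)\le r_n$.

Let $f_\delta$ be a mollification at scale $\delta$ of the reflected density. Let $\zeta$ be the mean-zero Neumann solution of $-\operatorname{div}(f_\delta\nabla\zeta)=fh_n$. Since $\|\nabla f_\delta\|_\infty\le C\delta^{\alpha-1}$,
$$\|\nabla\zeta\|_2\le C\|h_n\|,\qquad\|D^2\zeta\|_2=\|\Delta\zeta\|_2\le C\delta^{\alpha-1}\|h_n\|.$$

On a cube $P$ of side comparable to $\delta$, the Sobolev and Poincaré inequalities provide an affine function $l$ with
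$$\sup_P|\zeta-l|\le C\delta^{2-d/2}\|D^2\zeta\|_{L_2(P)},\qquad\|\nabla(\zeta-l)\|_{L_2(P)}\le C\delta\|D^2\zeta\|_{L_2(P)}.$$
Summing over a cover of bounded overlap gives
$$\int|\zeta(Ty)-\zeta(y)-\nabla\zeta(y)\cdot(Ty-y)|\,d\mu\le C\delta^2\|D^2\zeta\|_2.$$
As $\|f-f_\delta\|_\infty\le C\delta^\alpha$, it follows that
$$\langle\psi_n,h_n\rangle=\int f_\delta\nabla\zeta\cdot\nabla\psi_n=-2\int\zeta\,d(\hat\mu_n-\mu)+O(\delta^{1+\alpha}\|h_n\|).$$
We take expectations, using (2.4) and $\|\zeta\|_\infty\le Cn\|h_n\|$ on the exceptional event. This gives $\|h_n\|\le C\delta^{1+\alpha}$, so $\sigma_n\to0$. □

### 2.3 Oscillating density: linear term dominant

We now come to the main result.

**Theorem 6.** *For each $d\ge3$ there is a density $f$, satisfying* (**A1**) *and infinitely differentiable on $K\setminus\{0\}$, such that for all large $n$,*
$$c\,n^{1-2/d}(\log n)^{-6d-8}\le\operatorname{Var}M_n\le C\,n^{1-2/d}\log^2n.$$
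*For this density $\operatorname{Var}M_n\sim\sigma_n^2$, and*
$$\frac{M_n-\mathbb{E}M_n}{\sigma_n}=\frac{S_n}{\sigma_n}+o_p(1)\xrightarrow{d}Z_0.$$

We first construct an intensity on $\mathbb{R}^d$, in units where a sample point has mass one. It depends on a large multiple $L$ of $6$ and a small $\theta>0$, and is built from networks and valves.

*Networks.* Let $V=2\mathbb{Z}^d\cup\{2\mathbb{Z}^d+(1,\dots,1)\}$, and call the points of these two classes even and odd. Write $z\sim z'$ if $z-z'\in\{-1,1\}^d$, and put $P_z=Lz+[-L,L)^d$. The even cubes tile $\mathbb{R}^d$, and so do the odd ones.

Let $\mathcal{G}_0$ be the union of the edges of the cubic lattice $6\mathbb{Z}^d$, and let $\mathcal{G}_1=\mathcal{G}_0+(3,3,3,0,\dots,0)$. These two grids are at distance $3$ from each other. The *network* $\Gamma_z$ is the union of the edges with both ends in $P_z$, taken from $\mathcal{G}_0$ if $z$ is even and from $\mathcal{G}_1$ if $z$ is odd.

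*Valves.* Consider the translates by $6\mathbb{Z}^d$ of the segment from $(3,0,0,\dots,0)$ to $(3,3,0,\dots,0)$. For $z\sim z'$, call such a translate a *valve* if it lies in $P_z\cap P_{z'}$, at distance at least $6$ from the complement of this set. A valve joins the midpoints of an edge of $\Gamma_z$ and an edge of $\Gamma_{z'}$, and is perpendicular to both. Every adjacent pair has the same number $D\asymp L^d$ of valves.

Order the pair so that its first coordinates satisfy $|z_1'|<|z_1|$. Along each valve mark four points $p,u,v,q$ at unit spacing, with $p\in\Gamma_z$ and $q\in\Gamma_{z'}$.

*The density.* Let $m$ be $L^{5/2}$ times length measure on the networks, plus an atom of mass $1/4$ at each $u$ and $1/8$ at each $v$. Let $k_\theta$ be a smooth symmetric probability density supported in the ball of radius $\theta$, and put
$$\varrho=\theta+m*k_\theta.$$
This function is smooth and lies between two positive constants.

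Let $Q_k$ be the cube with centre $y_k=(1/k,\dots,1/k)$ and side $1/(4k^2)$. The doubles of these cubes are disjoint and accumulate only at $0$. If $k_0$ is large enough, there is therefore a probability density $f$, satisfying (**A1**) and smooth away from $0$, such that
$$f(y)=\varrho\big(2^{k/d}(y-y_k)\big),\qquad y\in Q_k,\ k\ge k_0.\tag{2.7}$$

To see what a valve does, take $n=2^kt$ with $1\le t<2$. After rescaling, the sample in $Q_k$ is close to a Poisson process of intensity $t\varrho$. The numbers $N_u,N_v$ of points produced by the two atoms have means $a=t/4$ and $b=t/8$, and $a+b<1$. If exactly one atom is occupied, its surplus can cover the deficit of the other. The mass passing from $u$ to $v$ is then
$$F=b\,\mathbb{1}_{\{N_u\ge1,\,N_v=0\}}-a\,\mathbb{1}_{\{N_u=0,\,N_v\ge1\}}.$$
Although the sampling errors have mean zero, for independent Poisson counts we have
$$j:=\mathbb{E}F=ab\,e^{-a-b}\Big(\frac{e^a-1}{a}-\frac{e^b-1}{b}\Big)\ge c>0.\tag{2.8}$$

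Informally, then, every valve pushes mass towards the hyperplane $z_1=0$. This drift must be cancelled by a return flow, which requires a difference of potential between neighbouring networks. These differences accumulate across $Q_k$.

The weight $L^{5/2}$ meets two requirements. It is much larger than $L^2$, so the potential is nearly constant on each network. It is much smaller than $L^d$, so the sampling error of a network is small compared with its number of valves. Both can be met only when $d\ge3$. The following lemma, proved in the Appendix, makes the argument precise.

**Lemma 7.** *Let $d\ge3$. The constants $L$ and $\theta$ can be chosen so that, for any density satisfying* (**A1**) *and (2.7), and all large $n$,*
$$\mathbb{P}\big\{\|\psi_n\|\ge c\,n^{-1/d}(\log n)^{-3d-4}\big\}\ge1/3.$$

*Proof of Theorem 6.* We have $n\mathbb{E}\|\psi_n\|^2=\sigma_n^2+n\mathbb{E}\|\psi_n+h_n\|^2$, and the last term is $O(n^{1-3/d})$ by Theorem 1(i). Lemma 7 therefore gives $\sigma_n^2\ge cn^{1-2/d}(\log n)^{-6d-8}$. Theorem 1(i) now supplies the upper bound, and shows that $\operatorname{Var}(M_n-S_n)=o(\sigma_n^2)$. Finally, $S_n/\sigma_n$ is asymptotically standard normal by Lindeberg's theorem. □

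Outside the cubes $Q_k$, the variance bounds and the normal limit use nothing about $f$ except (**A1**). Since $k_0$ may be arbitrarily large, densities with these fluctuations are dense in total variation among all densities on $K$.

## 3 Application to goodness-of-fit tests

Consider the level $\alpha$ test of the simple hypothesis $\mu$ which rejects for large values of $M_n$ (Hallin, Mordant and Segers, 2021). We study alternatives with densities $f(1+n^{-1/2}u_n)$, where
$$\int u_n\,d\mu=0,\qquad\sup_n\|u_n\|<\infty,\qquad\|u_n\|_\infty=o(n^{1/2}).$$
We also consider the estimator $\hat\vartheta_n$ which minimises $W_2(\hat\mu_n,\mu_\vartheta)$ over a parametric family (Bernton et al., 2019). Let $z_\alpha$ denote the upper $\alpha$ point of the standard normal distribution.

**Corollary 8.** *(i) For the density of Theorem 6, the power of the test is*
$$\mathbb{P}\big(Z_0>z_\alpha-\langle u_n,h_n\rangle/\|h_n\|\big)+o(1).$$
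*In particular, for $u_n=-sh_n/\|h_n\|$ with $s>0$, it tends to $\mathbb{P}(Z_0>z_\alpha+s)<\alpha$.*

*(ii) Let $d\in\{2,3\}$ and assume* (**A1**) *and* (**A2**). *If $u_n=u$ is a fixed bounded function, then under the alternative*
$$M_n-\mathbb{E}_\mu M_n-S_n\xrightarrow{d}\sum_k\frac{(Z_k+\langle u,e_k\rangle)^2-1}{\lambda_k}.$$
*The test based on $M_n-S_n$ has limiting power greater than $\alpha$ for every such $u\ne0$.*

*(iii) For the density of Theorem 6, there are $u\in C^\infty(K)$ with $\int u=0$, and $\vartheta_0>0$, with the following property. In the family of densities $f+\vartheta u$, $|\vartheta|\le\vartheta_0$, with true value $\vartheta=0$,*
$$\limsup_{n\to\infty}\mathbb{P}\big\{|\hat\vartheta_n|\ge n^{-1/d}e^{-\sqrt{\log n}}\big\}=1.$$

The proof is in the Appendix. Part (i) says that a test intended to detect all alternatives behaves locally as a one-sided test in a single direction. Part (ii) gives a remedy in low dimensions, since $h_n$ depends only on the null distribution and can be found by simulation. In the family of part (iii), the method of moments is root-$n$ consistent, so the slow rate is a defect of the estimator.

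## 4 Concluding remarks

The density in Theorem 6 is discontinuous at one point, and the ratio of its supremum to its infimum is large. We do not know whether (1.1) can fail for a positive density that is continuous on the closed three-dimensional cube. Nor do we claim that the exponent $1/2$ in Theorem 5 is the best possible.

For $d=2$, Theorem 1 excludes polynomial growth of the variance, so the restriction to $d\ge3$ in Theorem 6 is needed for that phenomenon. Whether (**A1**) and (**A2**) alone imply (1.1) in the plane remains open.

Finally, (2.8) relies on comparing a random measure with a deterministic one. For two independent samples of equal size, the corresponding mean flow vanishes by symmetry. It would be useful to know whether the two-sample statistic has a weighted chi-squared limit for $d\le3$ under (**A1**) alone.

## A Appendix

### Proof of Lemma 2

Put $r=W_\infty(\nu,\mu)$, which we may assume is small, and let $\pi$ be a coupling with $|x-y|\le r$. Extend $\mu,\nu,\pi,\psi$ and $T$ to $\mathbb{R}^d$ by reflection. Folding $\mathbb{R}^d$ onto $K$ does not increase distances, so (2.1) and (2.2) remain valid with the reflected sites included.

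Write $\operatorname{av}$ for a Lebesgue average. Since $|\cdot-y|^2-\psi$ is convex, the interior gradient bound for convex functions and the Poincaré inequality give
$$\sup_{B(y,s)}|\nabla\psi|\le C\Big(s+s^{-1}\inf_c\operatorname{av}_{B(y,2s)}|\psi-c|\Big)\le C\Big(s+\operatorname{av}_{B(y,2s)}|\nabla\psi|\Big).\tag{A.1}$$

1. *Reduction to a one-step estimate.*

Fix a centre, and let $\omega(R)^2=\inf_c\operatorname{av}_{B_R}(\psi-c)^2$. We claim that there are $\beta,\theta,a_0\in(0,1)$ such that
$$R\le a_0\ \text{ and }\ rR/a_0\le\omega(R)\le a_0R^2\quad\Longrightarrow\quad\omega(\theta R)\le\theta^\beta\omega(R).\tag{A.2}$$
We claim also that $\beta$ may be taken arbitrarily close to $1$ when $f$ is continuous.

Granting this, put $R_i=\theta^ia_0$. By the Poincaré inequality, $\omega(R_0)\le CW_2\le Cr$. Moreover $\omega(\theta R)\le\theta^{-d/2}\omega(R)$ always holds, which deals with the case $\omega(R)<rR/a_0$. For a large constant $C_1$, induction therefore gives $\omega(R_i)\le C_1rR_i^\beta$ up to and including the first $i$ with $C_1rR_i^\beta>a_0R_i^2$.

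For that $i$ we have $R_i\asymp r^{1/(2-\beta)}$ and $\omega(R_i)\le CR_i^2$. By (A.1), $|\nabla\psi|\le Cr^{1/(2-\beta)}$ near the centre, which proves the lemma.

2. *An energy inequality.*

We specify $\beta$ and $\theta$ below. Suppose that (A.2) fails along a sequence of examples with $a_0\to0$. Rescale each so that $R=1$. Then $a:=\omega(1)\to0$ and $r/a\to0$. Write $\psi=c+au$, where $\operatorname{av}_{B_1}u^2=1$.

By (A.1), $\nabla\psi\to0$ uniformly on $B_{7/8}$. Monotonicity of $T$ then shows that $Ty-y\to0$ uniformly on $\{y:Ty\in B_{3/4}\}$ as well. Also $u(x)-u(y)\to0$ uniformly over $x,y\in B_{7/8}$ with $|x-y|\le r$. Since $T$ pushes $\mu$ to $\nu$, the coupling $\pi$ shows that $u\circ T$ is bounded in $L_2(B_{4/5})$.

Let $0\le\chi\le1$ be supported in $B_{3/4}$ with Lipschitz constant $l$, and put $\bar\chi=\max(\chi,\chi\circ T)$. Let $g$ be one of $u$, $(u-k)_+$ or $-(k-u)_+$, with $k\in\mathbb{R}$. From $\int\chi^2g\,d\nu=\int(\chi^2g)\circ T\,d\mu$ we obtain
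$$\frac1a\int\bar\chi^2(g-g\circ T)\,d\mu\le l\int\bar\chi|\nabla u|\,(|g|+|g\circ T|)\,d\mu+\frac1a\Big|\int\chi^2g\,d(\mu-\nu)\Big|.\tag{A.3}$$

To estimate the last term we use $\pi$. By (A.1),
$$|g(x)-g(y)|\le Cr\big(r/a+\operatorname{av}_{B(y,2r)}|\nabla u|\big).$$
On this ball $\chi^2$ varies by $O(r)$, and $|\nabla u|\le1/a$. The last term of (A.3) is therefore $o(1)(1+\int\chi^2|\nabla u|)$.

3. *Passage to the limit.*

By (2.2), $u-u\circ T\ge a|\nabla u|^2/4$. Taking $g=u$ in (A.3) thus bounds $u$ in $H^1(B_{5/8})$. Along a subsequence, $u\to u_\infty$ strongly and $|\nabla u|\to H$ weakly in $L_2(B_{5/8})$, where $H\ge|\nabla u_\infty|$. Approximating $u_\infty$ by a continuous function, and using $\pi$ as above, shows that $u\circ T\to u_\infty$ in $L_2(B_{9/16})$. We may assume that both strong limits also hold almost everywhere.

Now let $\chi$ be supported in $B_{1/2}$, and let $g$ be one of the truncations, with limit $g_\infty$. We always have $g\ge g\circ T$. At almost every point where $g_\infty\ne0$, eventually $g-g\circ T\ge a|\nabla u|^2/4$. Lower semicontinuity in (A.3) gives
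$$\int_{\{g_\infty\ne0\}}\chi^2H^2\le8c_0^2\,l\int\chi H|g_\infty|,$$
and hence
$$\int\chi^2|\nabla g_\infty|^2\le64c_0^4\,l^2\int_{\operatorname{supp}\chi}g_\infty^2.$$

These inequalities, for all $k$ and $\chi$, define a De Giorgi class. De Giorgi's theorem (Giusti, 2003, Chapter 7) gives $\operatorname{osc}_{B_\theta}u_\infty\le C_2\theta^{\beta_0}$ for $\theta\le1/8$, with $C_2$ and $\beta_0\in(0,1]$ depending only on $d$ and $c_0$. Choosing $\beta<\beta_0$, and then $\theta$ with $C_2\theta^{\beta_0}<\theta^\beta$, we reach a contradiction.

If $f$ is continuous, a subsequence of the rescaled densities converges uniformly to a constant. For smooth $\zeta$ supported in $B_{1/2}$,
$$O(r)=\int(\zeta\circ T-\zeta)\,d\mu=-\frac a2\int\nabla\zeta\cdot\nabla u\,d\mu+O(a^2).$$
Hence $u_\infty$ is harmonic, and we may take $\beta_0=1$. □

### Proof of Lemma 3

For a given configuration, replace $f$ by a mollification $f_n$ of its reflection. Choose the radius to be at most $r_n$, and so small that $\psi$ and $\psi'$ change by at most $n^{-2}$. Then $f_n$ satisfies (**A1**), and $f_n(y_n)\to f(y)$ whenever $y_n$ tends to a continuity point $y$ of $f$.

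For $0<t<1$, consider $\nu_t=(1-t)\nu+t\nu'$. Its displacements are at most $\delta=\delta_n$. Its cells have volume at least $m_0=\tau/(c_0n)$, where $\tau=\min(t,1-t)$.

1. *The network of cells.*

We identify a function on the sites with the corresponding piecewise constant function on $K$. Let $F_{ij}=C_i\cap C_j$, let $dS$ be surface measure, and put
$$c_{ij}=\int_{F_{ij}}\frac{f_n\,dS}{2|x_i-x_j|},\qquad(\mathcal{L}u)_i=\sum_jc_{ij}(u_i-u_j),\qquad\mathcal{E}(u,v)=\sum_iv_i(\mathcal{L}u)_i.$$
Write $\mathcal{E}(u)=\mathcal{E}(u,u)$. Write $\mathcal{E}_A(u)$ for the same quantity with the integrals restricted to $F_{ij}\cap A$.

For a smooth density, the cell masses are continuously differentiable functions of the weights as long as they are all positive, and their derivative is $\mathcal{L}$ (Kitagawa, Mérigot and Thibert, 2019). The network is connected, so the implicit function theorem gives
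$$n(\psi'-\psi)=\int_0^1g_t\,dt,\qquad\mathcal{L}g_t=\mathbb{1}_x-\mathbb{1}_{x'},\qquad\int g_tf_n=0.\tag{A.4}$$
Write $g=g_t$. If $\Theta$ is non-decreasing and 1-Lipschitz, then
$$\mathcal{E}(\Theta(g))\le\mathcal{E}(g,\Theta(g))\le\sup\Theta-\inf\Theta.\tag{A.5}$$

In the interior of $K$, consider the measures
$$\rho=\operatorname{div}T=\sum_{i<j}|x_i-x_j|\,dS|_{F_{ij}},\qquad|Du|=\sum_{i<j}|u_i-u_j|\,dS|_{F_{ij}}.$$
By Cauchy–Schwarz and the divergence theorem, for a Borel set $A$ and an open cube $Q\subset K$ of side $s$,
$$|Du|(A)^2\le2c_0\,\mathcal{E}_A(u)\rho(A),\qquad\rho(Q)\le d\,s^{d-1}(s+2\delta).\tag{A.6}$$

2. *Level sets, and the proof of (i).*

Suppose that $u\ge0$ and that $B=\{u>0\}\cap Q$ satisfies $|B|\le m\le2^{-d-1}|Q|$. Let $Q_l$, of sides $s_l$, be the maximal dyadic subcubes of $Q$ in which $B$ has density greater than $2^{-d-1}$. They cover almost all of $B$, their total volume is at most $2^{d+1}m$, and $u$ vanishes on at least half of each.

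The $L_1$ Poincaré inequality gives $\int_{Q_l}u\le Cs_l|Du|(Q_l)$. Summing, and using (A.6),
$$\Big(\int_Qu\Big)^2\le Cm^2R(m)\,\mathcal{E}_Q(u),\qquad R(m)=m^{1/d-1}(m^{1/d}+\delta).$$
For a general $u$, let $u^*$ be its decreasing rearrangement on $Q$, and define the layer
$$u_m=\min\{(u-u^*(m))_+,\ u^*(m/2)-u^*(m)\}.$$
Applying the last inequality to $u_m$ gives
$$\{u^*(m/2)-u^*(m)\}^2\le CR(m)\,\mathcal{E}_Q(u_m).\tag{A.7}$$

Take $Q$ to be the interior of $K$ and $u=\pm g$. By (A.5) and (A.7), the layer $u_m$ has height at most $CR(m)$. Its support has volume at most $m$, and it vanishes if $m<m_0$. If $H$ is the difference between the upper and lower $2^{-d-1}$ quantiles of $g$, then the $L_1$ Poincaré inequality, (A.5) and (A.6) give $H\le CH^{1/2}$.

Summing the layers over dyadic values of $m$, we find for $1\le q\le\infty$ that
$$\|g\|_q\le C+C\sum_{m_0\le m\le1}m^{1/q}R(m).\tag{A.8}$$
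For $q=2$ this is at most $C\tau^{-1/2}(1+\delta n^{1/2-1/d})$. Integration in $t$ proves (i).

From now on $d\le3$ and $t$ is fixed, and constants may depend on $t$. Since $\delta=n^{-1/(2d)-\kappa}$, (A.8) shows that $\|g\|_q\le C$ for some $q>2$, and that $\|g\|_\infty\le Cn$.

3. *The variation of $g$ above a high level.*

Partition $K$ into cubes $P$ of side comparable to $\delta$. For each, choose an open cube $P^*\subset K$ of side at most $C\delta$ which contains every interior point of $K$ within $3\delta$ of $P$. Fix $H\ge1$ and put $u=\min\{(g-H/2)_+,H/2\}$, so that $\mathcal{E}(u)\le H/2$.

Suppose that the closure of $P$ meets a cell on which $g\ge H$. There are two possibilities.

- The set $\{g>H/2\}$ has density greater than $2^{-d-1}$ in $P^*$. By Chebyshev's inequality, this occurs for at most $CH^{-2}\delta^{-d}$ cubes.
- Otherwise, summing the square root of (A.7) in $P^*$ over dyadic $m\ge m_0$ gives $H^2\le C\delta n^{1-1/d}\mathcal{E}_{P^*}(u)$. This occurs for at most $C\delta n^{1-1/d}/H$ cubes.

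The facets of the cells on which $g\ge H$ therefore have total $\rho$-measure at most
$$C\big(H^{-2}+\delta^{d+1}n^{1-1/d}H^{-1}\big)\le C\big(H^{-2}+n^{-\kappa}H^{-1}\big).$$
By (A.5) and (A.6), the total variation of $\min\{(g-H)_+,H\}$ is at most $C(H^{-1/2}+n^{-\kappa/2})$. The same holds for $-g$.

Let $g^H$ denote $g$ truncated at $\pm H$. Summing over the $O(\log n)$ dyadic levels above $H$ gives
$$|D(g-g^H)|(K)\le CH^{-1/2}+o(1).\tag{A.9}$$

For convex $\Theta$ we have $\mathcal{L}\Theta(g)\le\Theta'(g)\mathcal{L}g$, and the entries of $\mathcal{L}\Theta(g)$ sum to zero. Applying this to $(\pm g-H)_+$ gives, for any function $\zeta$ evaluated at the sites,
$$|\mathcal{E}(g-g^H,\zeta)|\le4\|\zeta\|_\infty.\tag{A.10}$$
For Lipschitz $\zeta$, the left-hand side is also at most $C\operatorname{Lip}(\zeta)\,|D(g-g^H)|(K)$. By approximation, every continuous $\zeta$ therefore satisfies
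$$\lim_{H\to\infty}\limsup_{n\to\infty}|\mathcal{E}(g-g^H,\zeta)|=0.\tag{A.11}$$

4. *Identification of the limit, using* (**A2**).

Take any sequence of configurations with $n\to\infty$, $x\to x_\infty$ and $x'\to x_\infty'$. By (A.5), (A.6) and (A.9), $g$ has uniformly bounded variation. As it is also bounded in $L_q$ with $q>2$, a subsequence converges in $L_2$ to some $g_\infty$ with $\mu$-mean zero.

By (A.6), $\rho$ converges weakly on $K$ to $d$ times Lebesgue measure. For continuous $b$, Cauchy–Schwarz then gives
$$\limsup\int|b|\,d|Dg^H|\le CH^{1/2}\|b\|_2.$$
Thus $g_\infty^H\in H^1$, and all weak limit points of $|Dg^H|$ are absolutely continuous.

The facet $F_{ij}$ is normal to $x_j-x_i$, and lies within $\delta$ of both sites. For smooth $\zeta$, it follows that
$$\mathcal{E}(g^H,\zeta)=\frac12\int f_n\nabla\zeta\cdot Dg^H+O(\delta)\to\frac12\int f\nabla\zeta\cdot\nabla g_\infty^H,$$
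where the limit uses (**A2**) and the absolute continuity just established.

Mollifying the reflection of $e_k$ gives smooth functions $\zeta_s$ which converge to $e_k$ both uniformly and in $H^1$ as $s\to0$. By (A.4) and (A.10),
$$\zeta_s(x)-\zeta_s(x')=\mathcal{E}(g^H,\zeta_s)+\mathcal{E}(g-g^H,e_k)+O(\|\zeta_s-e_k\|_\infty).$$
Let $n\to\infty$, then $s\to0$, and finally $H\to\infty$, using (A.11). This gives
$$e_k(x_\infty)-e_k(x_\infty')=\tfrac12\lambda_k\langle e_k,g_\infty\rangle.$$
Hence $g_\infty=2\{G(x_\infty,\cdot)-G(x_\infty',\cdot)\}$, and the whole sequence converges for each $t$. Dominated convergence in (A.4), the continuity of $x\mapsto G(x,\cdot)$ and the compactness of $K$ prove (ii). □

### Proof of Lemma 7

We use a further small constant $\eta$. The order of choice is $\eta$, then $L$, then $\theta$, and finally $n\to\infty$. Constants $C,c$ depend only on $d$, and $C_L$ may depend on $\eta$ and $L$ but not on $\theta$. The symbols $O$ and $o$ may depend on all three.

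1. *Rescaling and notation.*

Write $n=2^kt$ with $1\le t<2$. Move $y_k$ to the origin, and multiply lengths by $2^{k/d}$ and masses by $n$. Then $Q_k$ becomes $[-4R,4R]^d$ with $R=2^{k/d}/(32k^2)$, and the population has density $t\varrho$ there. Put $\Lambda=tL^{5/2}$.

Let $\psi,w$ be the rescaled potentials. Let $\pi$ be the optimal plan, carried by the pairs $(x,y)=(Ty,y)$, and put $A=(\log n)^{d+1}$. By (2.4) and Lemma 2, with probability tending to one,
$$\int|x-y|^2d\pi\le CA^2R^d,\qquad\sup|x-y|\le Rn^{-1/(2d)}.\tag{A.12}$$
We shall show that, with probability at least $1/3$, it is impossible that
$$\|\psi\|_2\le R^{1+d/2}/A^2.\tag{A.13}$$
Undoing the scaling then proves the lemma.

Following the definition of $\varrho$, we label both population mass and sample points in this cube. A point $y$ is either *background*, or has a *foot* $y^0$ in the support of $m$, with $|y-y^0|\le\theta$. The plan $\pi$ lifts to labelled points.

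The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$ (Barbour and Hall, 1984), and $\mu(Q_k)\to0$. So, with probability tending to one, the sample in the cube coincides with a labelled Poisson process. Let $\xi$ be the point process of its feet minus the intensity $tm$. Sums over $z$ below are restricted to $Lz\in[-3R,3R]^d$, and sums over valves are restricted accordingly.

Let $0\le\chi\le1$ be $R^{-1}$-Lipschitz, equal to $1$ on $[-R,R]^d$, and zero outside $[-2R,2R]^d$. Define
$$\Phi(y)=\frac{(R/2-|y|)_+}{10L\sqrt d},\qquad\mathcal{C}=\int\chi(x)|x-y|^2d\pi,\qquad\mathcal{M}=R^d+\mathcal{C},$$
and write $\chi_z=\chi(Lz)$ and $\Phi_z=\Phi(Lz)$.

We call a term *small* if it is bounded by $\varepsilon\mathcal{M}+o(R^d)$, where $\varepsilon$ can be made arbitrarily small by the choice of $L$ and $\theta$, for any given $\eta$. By (A.12), evaluating the weight $\chi$ in $\mathcal{C}$ at any point within $CL$ of $y$ changes it by only $o(R^d)$.

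2. *Bounds for the potential.*

Let $H_z$ be one plus the supremum of $|\nabla\psi|$ within distance $2$ of $P_z$. Put $H(y)=H_z$ for $y$ in the even cube $P_z$.

There is $l=l(d)$ such that every ball of radius $l$ in our cube has population mass at least one. If $e$ is the direction of $Ty-y$ and $y'\in B(y+3le,l)$, monotonicity gives $|Ty-y|\le8l+2|Ty'-y'|$. Squaring and averaging over $y'$, we obtain
$$\sum_z\chi_zH_z^2\le C\mathcal{M},\qquad\sum_zH_z^2\le CA^2R^d.\tag{A.14}$$

Suppose from now on that (A.13) holds. Put $\Psi_z=H_z+\sup_{P_z}|\psi|$, so that $\Psi_z\le C_L(H_z+\|\psi\|_{L_2(P_z)})$. By (A.12), $\|\nabla\psi\|_2=O(AR^{d/2})$. The integral of $\psi^2$ over any section $\{y_1=\text{const}\}$ of our cube is at most $C(R^{-1}\|\psi\|_2^2+\|\psi\|_2\|\nabla\psi\|_2)=O(R^{d+1}/A)$. Hence, by Cauchy–Schwarz for the second bound,
$$\sum_z\Psi_z^2=O(R^{d+2}/A^4),\qquad\sum_{z:z_1=0}\Psi_z=o(R^d).\tag{A.15}$$

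Let $\tilde\psi=\psi*k_\theta$, let $\bar\psi_z$ be its average over $\Gamma_z$, and put $E_z=\Lambda\int_{\Gamma_z}|\nabla\tilde\psi|^2$. By Jensen's inequality and (2.2),
$$\sum_z\chi_zE_z\le4\mathcal{C}+o(R^d).\tag{A.16}$$

Orient the edges of $\Gamma_z$. Join each pair $x,y\in\Gamma_z$ by a simple path in $\Gamma_z$ that stays within distance $C$ of the segment $[x,y]$. For fixed $x$ and uniform $y$, the path can pass through $s$ only if $y$ lies within distance $C$ of a cone with apex $x$ and aperture $C/(1+|x-s|)$. Averaging over $y$ gives, for any Lipschitz $g$ with average $\bar g$,
$$g(x)-\bar g=\int_{\Gamma_z}\mathcal{K}(x,s)g'(s)\,ds,\qquad|\mathcal{K}(x,s)|\le C(1+|x-s|)^{1-d}.\tag{A.17}$$
The integral of this bound over either variable is at most $CL$, and so is its sum over the valve ends $p\in\Gamma_z$. Schur's test gives
$$\int_{\Gamma_z}(\tilde\psi-\bar\psi_z)^2+\sum_p(\tilde\psi(p)-\bar\psi_z)^2\le CL^2E_z/\Lambda\le CL^{-1/2}E_z.\tag{A.18}$$

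The last inequality of (2.2) also holds for $\tilde\psi$. Average it over the points $y\in\Gamma_z$ within $\eta$ of a valve end $p$, recalling that the valve is perpendicular to the edge $e(p)$ containing $p$. For every $y'$ on the valve,
$$\tilde\psi(y')\le\tilde\psi(p)+|y'-p|^2+\eta+\Delta_p,\qquad\Delta_p:=\frac C\eta\int_{e(p)}|\nabla\tilde\psi|+|\tilde\psi(p)-\bar\psi_z|.\tag{A.19}$$
If $L\ge1/\eta$, then $\sum_{p\in\Gamma_z}\Delta_p^2\le CL^{-1/2}E_z$.

Put $\varphi_z=\bar\psi_z+(1-5\eta)\Phi_z$. Applying (A.19) in both directions, and averaging over the $D$ valves between $z$ and $z'$, gives
$$(\varphi_z-\varphi_{z'})^2\le C+CL^{-d}(E_z+E_{z'}).$$
With (A.15) and (A.16), this yields
$$\sum_{z\sim z'}(\chi_z\varphi_z-\chi_{z'}\varphi_{z'})^2\le CL^{-d}\mathcal{M}.\tag{A.20}$$

3. *Bounds for the noise.*

For a valve $p,u,v,q$, with $F$ as in Section 2.3, define
$$\alpha=N_u-a-F,\qquad\beta=N_v-b+F,\qquad c_*=|\alpha|+|\beta|+|F|.$$
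Thus $\alpha$ and $\beta$ are the signed masses left for delivery to $p$ and $q$, and $c_*$ is the total cost of these transfers.

Let $B_z$ be $\xi(\Gamma_z)$ plus all the deliveries to $\Gamma_z$. If $z$ is even, add also the background count in $P_z$ minus its mean. When $z_1\ne0$, half of the valves meeting $\Gamma_z$ do so at their $p$ end and half at their $q$ end. When $z_1=0$, all do so at their $q$ end. By (2.8),
$$\mathbb{E}B_z=2^dDj\,\mathbb{1}_{\{z_1=0\}}.\tag{A.21}$$
Moreover $\operatorname{Var}B_z\le C\Lambda L^d$, and $B_z,B_{z'}$ are independent unless $z=z'$ or $z\sim z'$.

Simple random walk on $V$ consists of $d\ge3$ independent walks on $\mathbb{Z}$, so the Green function $G_V$ of its graph Laplacian is bounded. Put
$$\mathcal{B}=\sum_{z,z'}G_V(z,z')(B_z-\mathbb{E}B_z)(B_{z'}-\mathbb{E}B_{z'}),\qquad I(s)=\Lambda^{-1/2}\int_{\Gamma_z}\mathcal{K}(x,s)\,\xi(dx)\quad(s\in\Gamma_z).$$
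Then $\mathcal{B}\ge0$ and $\mathbb{E}\mathcal{B}\le C\Lambda R^d$. The bound in (A.17) is square integrable uniformly in $L$, again because $d\ge3$, so $\mathbb{E}I(s)^4\le C$.

Let $m_z$ be the combined sample and population mass within distance $1$ of $P_z$, and let $b_z$ be its background part. By Markov's inequality, the following all hold with probability at least $1/2$:
$$\begin{gathered}\sum_{\text{valves}}(1+N_u+N_v)^2+\sum_z\int_{\Gamma_z}(1+I^4)\le CR^d,\qquad\mathcal{B}+\sum_z\xi(\Gamma_z)^2\le C\Lambda R^d,\\ \sum_zm_z^2\le C_LR^d,\qquad\sum_zb_z^2\le C_L\theta R^d.\end{gathered}\tag{A.22}$$
These bounds, (A.12) and the Poisson coupling hold simultaneously with probability at least $1/3$. The remainder of the proof is deterministic.

4. *A pair of test functions.*

Define $\zeta=\Phi_z$ on $\Gamma_z$. On a valve with $p\in\Gamma_z$ and $q\in\Gamma_{z'}$, set
$$(\zeta(u),\zeta(v))=\begin{cases}(\Phi_z+1,\ \Phi_{z'}+1)&\text{if }N_u\ge1,\ N_v\ge1,\\(\Phi_z-1,\ \Phi_{z'}-1)&\text{if }N_u=N_v=0,\\(\Phi_z+1,\ \Phi_z)&\text{if }N_u\ge1,\ N_v=0,\\(\Phi_{z'},\ \Phi_{z'}+1)&\text{if }N_u=0,\ N_v\ge1.\end{cases}$$
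In each case,
$$(N_u-a)\zeta(u)+(N_v-b)\zeta(v)=c_*+\alpha\Phi_z+\beta\Phi_{z'}.\tag{A.23}$$

We claim that $\zeta(x)-\zeta(y)\le|x-y|^2$ on the support of $m$. For $|x-y|\ge2$, this follows from $|\zeta-\Phi|\le1.1$ and $\operatorname{Lip}\Phi\le0.1$. The only distinct components at distance less than $2$ are the pairs $(\Gamma_z,u)$, $(u,v)$ and $(v,\Gamma_{z'})$. These are at distance $1$, and their values of $\zeta$ differ by at most $1$.

Next, let $\Theta$ be the odd continuous function with slope $\eta$ on $[-\eta,\eta]$ and slope $1$ elsewhere. On $\Gamma_z$, define
$$\hat\psi=-\hat w=\bar\psi_z+\Theta(\tilde\psi-\bar\psi_z).$$
At the atoms, define $\hat\psi=\tilde\psi$ and
$$\hat w(u)=\min_{y\in\{p,u,v\}}\{|u-y|^2-\tilde\psi(y)\},\qquad\hat w(v)=\min_{y\in\{u,v,q\}}\{|v-y|^2-\tilde\psi(y)\}.$$
For a labelled point, these functions and $\zeta$ are evaluated at its foot. On the background, set $\hat\psi=-\hat w=\psi$ and $\zeta=\Phi$. Our test functions are
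$$F_1=\hat w-(1-5\eta)\zeta,\qquad F_2=\hat\psi+(1-5\eta)\zeta.$$

For $\pi$-almost every pair with $\chi(x)>0$, we have
$$F_1(x)+F_2(y)\ge\eta|x-y|^2-C\theta\{H(x)+H(y)\}-4\,\mathbb{1}_{\{x\text{ or }y\text{ is background}\}}.\tag{A.24}$$
To verify this, note that moving a point to its foot, or replacing $\psi$ by $\tilde\psi$, introduces an error of at most $C\theta H$. Up to such errors, $\hat w\ge w-\eta$ and $\hat\psi\ge\psi-\eta$, and the loss of $\eta$ occurs only on networks. There are four cases.

- If the feet lie in the same network, the terms in $\zeta$ cancel. Then (A.24) follows from $\psi(y)-\psi(x)\ge|x-y|^2$ and $\Theta'\ge\eta$.
- If the feet are the same atom, (A.24) follows from (2.3).
- If the feet lie in different components, then $|x-y|\ge1-2\theta$. For small $\theta$, this gives $\hat w(x)+\hat\psi(y)\ge(1-3\eta)|x-y|^2$ and $\zeta(x)-\zeta(y)\le(1+\eta)|x-y|^2$.
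- If one of the points is background, use (2.3) and $\zeta(x)-\zeta(y)\le2+|x-y|/10$.

Multiply (A.24) by $\chi(x)$ and integrate. The last two terms are small by (A.12), (A.14) and (A.22).

We next replace $\chi(x)F_2(y)$ by $\chi(y)F_2(y)$. On pairs with $\chi(x)\ne\chi(y)$, the function $\Phi$ vanishes near $y$. The error is therefore at most
$$C_LR^{-1}\Big(\int|x-y|^2d\pi\Big)^{1/2}\Big(\sum_z\Psi_z^2\Big)^{1/2}=O(R^d/A).$$
Writing $N$ for the sample counting measure, we conclude that
$$\eta\,\mathcal{C}\le\int\chi F_1\,dN+\int\chi F_2\,t\varrho+\text{small}.\tag{A.25}$$
In these integrals, we may replace $\chi$ by $\chi_z$ within distance $CL$ of $Lz$. By (A.15) and (A.22), the error is $O\big(R^{-1}\sum m_z\Psi_z\big)=o(R^d)$.

5. *The contribution of the networks.*

Put $g=\Theta(\tilde\psi-\bar\psi_z)$. By (A.17), the contribution of $\Gamma_z$ to (A.25) is $\chi_z$ times
$$-\varphi_z\xi(\Gamma_z)-\bar g\,\xi(\Gamma_z)-\Lambda^{1/2}\int_{\Gamma_z}Ig'.$$
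By (A.18), $\bar g^2\le CL^{2-d}E_z/\Lambda$. Hence, by (A.22), the weighted sum of the second terms is at most $CL^{1-d/2}\mathcal{M}$, which is small.

For the third term, we use $\Theta'(s)\le\eta+(|s|/\eta)^{1/2}$. Young's inequality, Hölder's inequality and (A.18) give
$$\Lambda^{1/2}\int_{\Gamma_z}|Ig'|\le\frac\eta8E_z+2\eta\int_{\Gamma_z}I^2+C\eta^{-1/2}L^{-1/8}\Big(\int_{\Gamma_z}I^4\Big)^{1/4}E_z^{3/4}.$$
By (A.16) and (A.22), the weighted sum of these terms is at most $\eta\,\mathcal{C}/2+C\eta R^d+\text{small}$.

6. *The contributions of the valves and the background.*

At an occupied atom, split the sample mass into three parts: the part staying there, the part passed to the other atom, and the part delivered to the network. For each part, use the corresponding choice of $y$ in the definition of $\hat w$. For any remaining deficit at an empty atom, use (A.19). This gives
$$N_u\hat w(u)+N_v\hat w(v)+a\hat\psi(u)+b\hat\psi(v)\le c_*-\alpha\tilde\psi(p)-\beta\tilde\psi(q)+2\eta+\Delta_p+\Delta_q.$$
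Subtracting $(1-5\eta)$ times (A.23), we see that the valve contributes at most
$$-\alpha\varphi_z-\beta\varphi_{z'}+C(1+N_u+N_v)(\eta+\Delta_p+\Delta_q).$$
The weighted sum of the last terms is at most $C\eta R^d+CL^{-1/4}\mathcal{M}$.

On the background in an even cube $P_z$, both $-F_1$ and $F_2$ are within $C_LH_z$ of $\varphi_z$. Replacing them by $\varphi_z$ costs at most $C_L\sum\chi_zb_zH_z\le C_L\theta^{1/2}\mathcal{M}$, which is small.

7. *Conclusion of the proof.*

Collecting these contributions, we obtain
$$\frac\eta2\,\mathcal{C}\le-\sum_z\chi_z\varphi_zB_z+C\eta R^d+\text{small}.$$
By Cauchy–Schwarz for the Dirichlet form on $V$, together with (A.20) and (A.22),
$$\Big|\sum_z\chi_z\varphi_z(B_z-\mathbb{E}B_z)\Big|\le C(\mathcal{B}L^{-d}\mathcal{M})^{1/2}\le C(\Lambda/L^d)^{1/2}\mathcal{M}.$$
This is small because $d\ge3$. On the other hand, (A.21) and (A.15) give
$$\sum_z\chi_z\varphi_z\mathbb{E}B_z=2^dDj(1-5\eta)\sum_{z:z_1=0}\Phi_z+o(R^d)\ge c_1R^d.$$
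Here $c_1>0$ depends only on $d$ when $\eta\le1/10$, since $D\asymp L^d$ and the last sum is of order $(R/L)^d$. Thus
$$\frac\eta2\,\mathcal{C}+c_1R^d\le C\eta R^d+\varepsilon(R^d+\mathcal{C})+o(R^d).$$
Choose $\eta$ so that $C\eta<c_1/2$, and then $L$ and $\theta$ so that $\varepsilon<\min(\eta/2,c_1/4)$. This inequality is then impossible for large $n$, so (A.13) fails. □

### Proof of Corollary 8

Under $\mu$, the log-likelihood ratio is $n^{-1/2}\sum_iu_n(X_i)-\|u_n\|^2/2+o_p(1)$. Along subsequences, it is jointly asymptotically normal with $S_n/\sigma_n$ in case (i), and with finitely many of the sums $n^{-1/2}\sum_ie_k(X_i)$ in case (ii). Le Cam's third lemma and contiguity (van der Vaart, 1998, Chapter 6), with Theorems 6 and 1, give the stated limits.

The particular $u_n$ in (i) is admissible because $\|h_n\|_\infty/\sigma_n\to0$. The statement about power in (ii) holds because a non-central chi-squared variable is strictly stochastically larger than a central one.

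For (iii), (2.5) and Theorem 6 show that $\|\nabla h_n\|_2/\inf_c\|h_n-c\|_2$ is at most a power of $\log n$. By Parseval's identity, $h_n$ has a non-constant cosine coefficient with frequency at most $\log^Cn$ and modulus at least $n^{-1/d}\log^{-C}n$. The functionals
$$u\mapsto n^{1/d}e^{\sqrt{\log n}}\int h_nu$$
on the smooth functions of integral zero are therefore not uniformly bounded in any $C^m$ norm. By the Banach–Steinhaus theorem for Fréchet spaces, they are unbounded at some $u$. Choose $\vartheta_0$ so that $\vartheta_0|u|\le f/2$.

Let $\psi_\vartheta$ be the potential of $\hat\mu_n$ relative to $\mu_\vartheta$. By duality, $\ell(\vartheta)=W_2^2(\hat\mu_n,\mu_\vartheta)$ is convex with subgradient $\int\psi_\vartheta u$. This is continuous in $\vartheta$, so it equals $\ell'(\vartheta)$.

If the density is smooth, differentiating the cell masses gives $(\mathcal{L}\dot w)_i=-\int_{C_i}u$. The $L_1$ Poincaré inequality and (A.6), with $\delta=\sqrt d$, then give
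$$\ell''=\mathcal{E}(\dot w)=-\int\dot w\,u\le C|D\dot w|(K)\le C\,\mathcal{E}(\dot w)^{1/2}.$$
Hence $\ell'$ is Lipschitz, with a constant depending only on $d$, $c_0$ and $u$. By mollification, the same is true for our density. Any minimiser therefore satisfies $|\hat\vartheta_n|\ge\min\{\vartheta_0,c|\ell'(0)|\}$. Finally, Theorem 1(i) gives
$$\ell'(0)=-\int h_nu+O_p(n^{-3/(2d)}),$$
and the result follows from the choice of $u$. □
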